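# On the Power of One More Norm in Generalized RBF Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a generalized radial basis function (RBF) network, every Gaussian neuron measures distances in a weighted norm. Norms are often shared among neurons in order to save parameters. We show that this can cost exponentially many neurons. For every fixed $r$, we exhibit a Boolean function of $n$ variables that is computed by $n$ neurons with $r+1$ norms, but requires $2^{\Omega(\sqrt n)}$ neurons with $r$ norms, however these are chosen. A second explicit function requires superpolynomial size for a prescribed number $o(n/\log^2 n)$ of norms. The bounds need no further assumption if neurons that share a norm also share their width. For individual widths they hold under a precision condition, which in the first result is met unless the output separation is doubly exponentially small. The proofs rest on an extension of Forster's sign-rank theorem to subspaces that depend on nonlinear parameters.

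**Keywords:** radial basis functions, weighted norms, Boolean functions, size lower bounds, hierarchy theorem, sign-rank

## 1 Introduction

Weighted norms have been part of the RBF network model since the work of Poggio and Girosi [17], who proposed learning the norm along with the centers. They are expensive: on $n$ inputs a center has $n$ parameters, whereas a norm has $n(n+1)/2$. It is therefore common to let many neurons share one norm, or a few norms. Since Euclidean networks can already compute every Boolean function, one may hope that a moderate number of additional neurons makes up for the missing norms.

Friedrichs and Schmitt [9] studied what a weighted norm contributes to Boolean computation. They proved that a single binary RBF neuron with the Euclidean norm is equivalent to a linear threshold neuron, and that a suitable weighted norm makes it strictly stronger. They asked for Boolean functions that are out of reach of a given weighted norm, and they proposed the study of networks whose norms are learned.

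In this article, we take up these issues for networks of Gaussian neurons and ask whether norms can be traded for neurons. The main result is that every single norm can be worth exponentially many neurons. For each fixed $r\ge 0$, we construct a function of $n$ variables that is computed by at most $n$ neurons with $r+1$ norms, but requires $2^{\Omega(\sqrt n)}$ neurons with $r$ norms. The $r$ norms may have arbitrary real entries and may be tailored to the function. This hierarchy theorem is proved in Section 5. In Section 6 we let the number of norms grow. For $r=o(n/\log^2 n)$, we obtain the bound $2^{\Omega(\sqrt{n/r})}$ for computing a selected bit of a matrix-vector product modulo 2. With enough norms, linear size suffices for this task as well.

If neurons with the same norm have the same width, these bounds are unconditional. If the widths vary freely, we need one of two conditions. For a size bound $2^s$, it suffices that the inverse squared widths belonging to each norm are proportional to integers of magnitude at most $2^s$. Alternatively, it suffices that the normalized output stays at distance at least $2^{-2^s}$ from the threshold. The small networks that we construct satisfy both conditions, with a polynomial in $n$ in place of $2^s$.

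The case $r=0$, in which only Euclidean or diagonal norms occur, is covered by known methods. Such a neuron is a product of functions of single variables, so a small network has small sign-rank and the theorem of Forster [7] applies. Sign-rank is used in this way for threshold circuits by Forster et al. [8], and for sums of exponentials of linear forms by Hansen and Podolskii [12]; see Bun and Juvekar [4] for recent progress. The method fails at $r=1$, because one weighted norm and linearly many neurons compute the inner product modulo 2, whose sign-rank is exponential.

Other techniques do not fill this gap. Rational approximation yields polynomial size bounds for networks with radial basis elements [18]. Arguments based on the Vapnik-Chervonenkis dimension yield at most linear bounds [13]; for depth-two sigmoidal networks with unrestricted weights, they were recently used to obtain $\Omega(n/\log n)$ [14]. Multiparty communication [1, 16] shows that certain functions force an exponentially small output separation, whatever the norms are, but does not bound the size once such a separation is allowed. To our knowledge, no superpolynomial size bound was known in this regime even for one arbitrary weighted norm.

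Our main tool is developed in Section 3. Consider the sign vectors of a $K$-dimensional subspace that depends polynomially on $p$ parameters. Warren's theorem [19] bounds their number by a quantity that is exponential in $K+p$. Forster's theorem says that, for $p=0$, only polynomially many in $K$ are pairwise orthogonal. We combine the two statements so that only $p$ appears in the exponent. For this purpose we replace the transformation in Forster's proof by an explicit polynomial formula. Section 4 connects this result with RBF networks and provides the constructions for the upper bounds. The necessary definitions are collected in Section 2.

## 2 Network Architecture, Norm Rank, and Precision

We write $[n]=\{1,\dots,n\}$, and $\log$ denotes the binary logarithm. The networks have one hidden layer and a linear threshold neuron as output node.

- **Generalized Gaussian RBF neuron**

  Given a symmetric, positive definite matrix $A$, a center $c\in\mathbb R^n$, and a width $\sigma>0$, this neuron computes
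  $$h(z)=\exp\left(-\frac{\|z-c\|_A^2}{\sigma^2}\right),\qquad\text{where }\|v\|_A^2=v^TAv .$$
  We call $A/\sigma^2$ its *scaled matrix*.

- **Generalized Gaussian RBF network**

  A network of *size* $k$ consists of $k$ such neurons $h_1,\dots,h_k$, real output weights $w_1,\dots,w_k$, and a real threshold $\theta$. Let
  $$F(z)=\sum_{j=1}^k w_jh_j(z)-\theta .$$
  The network *computes* $f:\{0,1\}^n\to\{0,1\}$ if $F(z)>0$ whenever $f(z)=1$, and $F(z)<0$ whenever $f(z)=0$.

Reading $F(z)=0$ as output 1 would not change the model, since the threshold can be lowered slightly.

The lower bounds apply to a more general measure than the number of norms.

**Definition 1.** *A network with scaled matrices $C_1,\dots,C_k$ has* norm rank *at most $r$ if there are symmetric matrices $B_1,\dots,B_r$ and real numbers $e_{jl}$ such that*
$$C_j-\sum_{l=1}^r e_{jl}B_l\quad\text{is diagonal for } j=1,\dots,k. \tag{1}$$

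A network that uses $r$ norms has norm rank at most $r$. This remains true if we add any number of neurons with Euclidean or diagonal norms, or if every neuron modifies the diagonal of its matrix individually.

**Definition 2.** *Let $D\ge1$ be an integer. A network is an* $(r,D)$-network *if it has a representation (1) and at least one of the following conditions holds.*

- (P1) *All $e_{jl}$ are integers with $|e_{jl}|\le D$.*
- (P2) *$|F(z)|\ge 2^{-D}\sum_j|w_j|$ for all $z\in\{0,1\}^n$.*

Under (P1), the matrices $B_l$, the centers, and the output weights are arbitrary real quantities, and $F$ may come arbitrarily close to zero. In particular, every network with at most $r$ different non-diagonal scaled matrices is an $(r,1)$-network. Under (P2), the widths are arbitrary as well. Note that $D$ then counts the *bits* of accuracy needed to evaluate the network, and that we will allow $D$ itself to be exponentially large.

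**Definition 3.** *A real $(N\times K)$-matrix $U$* represents *a vector $\chi\in\{-1,1\}^N$ if there is a vector $v$ in the column space of $U$ with $\chi_xv_x>0$ for all $x\in[N]$.*

## 3 Linear Parameters vs. Nonlinear Parameters

Forster [7] showed that the rows of a matrix in general position can be rescaled so that no vector in the column space is concentrated on a few coordinates. This transformation also appears in the work of Barthe [2]. It is usually obtained from an optimization problem or by iteration (see [6]). We need to control how the scaling depends on the matrix, and we first show that explicit polynomials achieve almost the same effect. For a set $I$ of $K$ row indices, $U_I$ denotes the corresponding square submatrix.

**Lemma 1.** *Let $U$ be a real $(N\times K)$-matrix with $N>K\ge1$, and let $t=\lfloor (N-1)/K\rfloor$. For $x\in[N]$ define*
$$\omega_x=\sum_{(I_1,\dots,I_t)}\ \prod_{l=1}^t\det(U_{I_l})^2,$$
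*where the sum runs over all ordered tuples of pairwise disjoint $K$-element subsets of $[N]\setminus\{x\}$. Then every vector $v$ in the column space of $U$ satisfies*
$$\omega_xv_x^2\le\frac{K^2}{N}\sum_{i=1}^N\omega_iv_i^2\qquad\text{for all }x\in[N].$$

*Proof.* Let $I$ be a $K$-element set with $x\notin I$. The rows $I\cup\{x\}$ of the matrix $(U\mid v)$ form a singular square matrix. Expanding its determinant along the last column, we get
$$\det(U_I)\,v_x=\sum_{i\in I}\pm\det(U_{I-i+x})\,v_i ,$$
where $I-i+x$ stands for $(I\setminus\{i\})\cup\{x\}$. By the Cauchy-Schwarz inequality,
$$\det(U_I)^2v_x^2\le K\sum_{i\in I}\det(U_{I-i+x})^2v_i^2 .$$

We apply this to the set $I=I_l$ of a tuple occurring in $\omega_x$, multiply by the other $t-1$ squared determinants, and sum over all $l$ and all tuples. The left-hand side becomes $t\,\omega_xv_x^2$.

On the right-hand side, each term with the factor $v_i^2$ belongs to a new tuple in which $x$ has replaced $i$. This tuple avoids $i$ and hence occurs in $\omega_i$. Together with $i$, it determines both $l$ and the original tuple, so no term of $\omega_i$ is obtained twice. Therefore,
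$$t\,\omega_xv_x^2\le K\sum_{i\ne x}\omega_iv_i^2 .$$
The claim follows by adding $K\omega_xv_x^2$ to both sides and using $t+K\ge t+1\ge N/K$. □

We use Warren's theorem [19] in the form given by Goldberg and Jerrum [10]: If $1\le p\le m$ and $d\ge1$, then $m$ real polynomials of degree at most $d$ in $p$ variables attain at most $(8edm/p)^p$ sign vectors in $\{-,0,+\}^m$. For $p>m$ there are at most $3^m$ sign vectors, and for $p=0$ there is one. Thus, the bound
$$(8edm)^p \tag{2}$$
is valid for all $p\ge0$ and $m,d\ge1$.

The next theorem assigns labels to parameter values. A label confines the orthogonal vectors that can be represented to a short list, while the number of labels is exponential only in the number of nonlinear parameters.

**Theorem 2.** *Let $N>K\ge1$, $\Delta\ge1$, and $p\ge0$. Let $\mathcal X\subseteq\{-1,1\}^N$ be a set of pairwise orthogonal vectors and $\Lambda\subseteq\mathbb R^p$ a finite set. Suppose that $(U_q)$ is a finite family of $(N\times K)$-matrices whose entries are polynomials of degree at most $\Delta$ in $\lambda\in\mathbb R^p$. Then there are maps $\kappa_q$, defined on $\Lambda$, with the following properties.*

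1. *For every $q$ and every value $\kappa$, at most $4K^3$ elements of $\mathcal X$ are represented by some matrix in $\{U_q(\lambda):\lambda\in\Lambda,\ \kappa_q(\lambda)=\kappa\}$.*
2. *For any $T\ge1$ indices $q_1,\dots,q_T$, the tuple $(\kappa_{q_1}(\lambda),\dots,\kappa_{q_T}(\lambda))$ takes at most $(2^8N^6\Delta T)^p$ values on $\Lambda$.*

*Proof.* First, we establish general position. Let $U^*$ be a constant $(N\times K)$-matrix whose $(K\times K)$-minors are all non-zero, for instance a Vandermonde matrix. Replace every $U_q$ by $U_q+\delta U^*$. There are only finitely many triples $(q,\lambda,\chi)$ with $\lambda\in\Lambda$ and $\chi\in\mathcal X$, and representation is defined by strict inequalities. Hence, all representations persist if $\delta>0$ is small enough. For fixed $q$ and $\lambda$, each $(K\times K)$-minor is a polynomial in $\delta$ with non-zero leading coefficient. We may therefore assume that none of these minors vanishes on $\Lambda$.

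Fix $q$ and write $U=U_q(\lambda)$. Let $W$ be the diagonal matrix with the entries $\omega_x$ from Lemma 1, and let $G=U^TWU$. On $\Lambda$, all $\omega_x$ are positive and $G$ is positive definite. The matrix
$$P=W^{1/2}UG^{-1}U^TW^{1/2}$$
is the orthogonal projection onto the $K$-dimensional column space of $W^{1/2}U$.

Suppose that $U$ represents $\chi$ by means of $v$, and put $g=W^{1/2}v$. Then $g$ lies in the image of $P$ and has the same signs as $\chi$. Lemma 1 gives $\|g\|_\infty\le K\|g\|_2/\sqrt N$. Consequently,
$$\|P\chi\|_2\ \ge\ \frac{\chi^Tg}{\|g\|_2}\ =\ \frac{\|g\|_1}{\|g\|_2}\ \ge\ \frac{\|g\|_2}{\|g\|_\infty}\ \ge\ \frac{\sqrt N}{K}. \tag{3}$$

Let $a_{xx'}$ be the entries of $U\operatorname{adj}(G)U^T$, so that $P_{xx'}=\sqrt{\omega_x\omega_{x'}}\,a_{xx'}/\det G$. We define $\kappa_q(\lambda)$ as the vector of signs at $\lambda$ of the polynomials
$$a_{xx'}\quad\text{and}\quad(2KN)^2\,\omega_x\omega_{x'}a_{xx'}^2-i^2(\det G)^2,\qquad x,x'\in[N],\ i\in[2KN]. \tag{4}$$
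Since $|P_{xx'}|\le1$, the label determines the sign of $P_{xx'}$ and the integer part of $2KN|P_{xx'}|$. If two parameter values have the same label, their projections differ by at most $1/(2KN)$ in every entry, and thus by at most $1/(2K)$ in operator norm.

To prove the first property, choose one parameter value with the label $\kappa$ and let $P_0$ be its projection. By (3), every $\chi$ that is represented at some parameter value with this label satisfies $\|P_0\chi\|_2\ge\sqrt N/(2K)$. On the other hand, the vectors $\chi/\sqrt N$ with $\chi\in\mathcal X$ are orthonormal, which implies
$$\sum_{\chi\in\mathcal X}\frac{\|P_0\chi\|_2^2}{N}\le\operatorname{tr}P_0=K .$$
Hence, at most $4K^3$ elements of $\mathcal X$ are represented.

For the second property, observe that $\omega_x$ has degree at most $2tK\Delta\le2(N-1)\Delta$ in $\lambda$. The entries of $G$ then have degree at most $2N\Delta$, and $a_{xx'}$ has degree at most $2N(K-1)\Delta+2\Delta$. So all polynomials in (4) have degree at most $4NK\Delta\le4N^2\Delta$. For each $q$ there are $(2KN+1)N^2\le2N^4$ of them. By (2), the number of joint labels is at most
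$$(8e\cdot4N^2\Delta\cdot2N^4T)^p\le(2^8N^6\Delta T)^p .\qquad\square$$

For the hierarchy theorem it will be essential that $T$ enters this bound with the exponent $p$, and not with a larger multiple of $p$.

## 4 On the Functions Computed by RBF Networks with Few Norms

In this section we first bring RBF networks into the form required by Theorem 2. We split the input into three parts $x$, $u$, and $y$, and regard the network as a function of $x$. If $x$ has $b$ components, then $y$ influences this function through $rb$ nonlinear parameters only, regardless of the size of the network.

The proof uses two familiar devices. One is the substitution of exponentials by new variables for discrete inputs, as in Bartlett and Williamson [3]. The other is rational approximation, as in Siu et al. [18].

**Lemma 3.** *Let $f(x,u,y)$, with $x\in\{0,1\}^b$ and $b\ge1$, be computed by an $(r,D)$-network of size $k\ge1$. Then there are a map $y\mapsto\lambda(y)\in\mathbb R^{rb}$ and, for every $u$, a $(2^b\times(k+1))$-matrix $V_u$ of polynomials in $\lambda$ of degree at most*
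$$\Delta=4(r+1)bkD,$$
*such that $V_u(\lambda(y))$ represents the vector $\big((-1)^{f(x,u,y)}\big)_{x\in\{0,1\}^b}$ for all $u$ and $y$.*

*Proof.* We indicate blocks of vectors and matrices by superscripts. The block $C_j^{xy}$ contains no diagonal entry of $C_j$, so (1) gives $C_j^{xy}=\sum_le_{jl}B_l^{xy}$. It suffices to find a vector in the column space with the signs of $F(\cdot,u,y)$, since its negative has the required signs.

Assume first that (P1) holds. Collecting the terms that involve both $x$ and $y$, we have
$$(z-c_j)^TC_j(z-c_j)=2\sum_{l=1}^re_{jl}\,x^TB_l^{xy}y+\phi_j(x,u)+\psi_j(u,y)$$
for suitable functions $\phi_j$ and $\psi_j$. Define $\lambda_{li}(y)=\exp(-2(B_l^{xy}y)_i)>0$ for $l\in[r]$ and $i\in[b]$. Let row $x$ of $V_u$ consist of the entries
$$e^{-\phi_j(x,u)}\prod_{l,i}\lambda_{li}^{D+e_{jl}x_i}\quad(j=1,\dots,k),\qquad\text{and}\qquad\prod_{l,i}\lambda_{li}^{D}.$$
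These are polynomials of degree at most $2Drb\le\Delta$. At $\lambda=\lambda(y)$, their linear combination with the coefficients $w_je^{-\psi_j(u,y)}$ and $-\theta$ is a positive multiple of $F(x,u,y)$.

Now assume that (P2) holds, and define $\lambda_l(y)=B_l^{xy}y\in\mathbb R^b$. Completing the square in $x$ yields
$$(z-c_j)^TC_j(z-c_j)=\xi^T(C_j^{xx})^{-1}\xi+\psi_j(u,y),$$
where
$$\xi=C_j^{xx}(x-c_j^x)+C_j^{xu}(u-c_j^u)-C_j^{xy}c_j^y+\sum_le_{jl}\lambda_l(y).$$
Here $\psi_j(u,y)$ is the minimum of the left-hand side over all real $x$, and so it is non-negative. Thus,
$$h_j(z)=e^{-\psi_j(u,y)}\exp\big(-g_{jxu}(\lambda(y))\big),$$
with a non-negative polynomial $g_{jxu}$ of degree at most two.

Let $S(\tau)=\sum_{i=0}^{D+1}\tau^i/i!$. We use the following estimate of Cody, Meinardus, and Varga [5]:
$$0\le\frac1{S(\tau)}-e^{-\tau}\le2^{-(D+1)}\qquad\text{for all }\tau\ge0 .$$
(The upper bound is equivalent to $e^\tau-S(\tau)\le2^{-(D+1)}e^\tau S(\tau)$. This holds coefficient by coefficient, because $\sum_{i\le D+1}\binom mi\ge2^{D+1}$ for $m>D+1$.) It follows that
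$$\sum_{j=1}^k\frac{w_je^{-\psi_j(u,y)}}{S(g_{jxu}(\lambda(y)))}-\theta$$
differs from $F(z)$ by at most $2^{-(D+1)}\sum_j|w_j|\le|F(z)|/2$, and therefore has the same sign. We clear the positive denominators. That is, we let row $x$ of $V_u$ consist of
$$\prod_{j'\ne j}S(g_{j'xu}(\lambda))\quad(j=1,\dots,k),\qquad\text{and}\qquad\prod_{j'}S(g_{j'xu}(\lambda)),$$
and again use the coefficients $w_je^{-\psi_j(u,y)}$ and $-\theta$. The degrees are at most $2k(D+1)\le\Delta$. □

We turn to what few norms can do. One norm suffices to evaluate any function of a quadratic polynomial that changes its value only a few times. Address bits can then select among several such functions.

**Lemma 4.** *Split $n$ Boolean variables into an address $\alpha$ and the remaining variables $u$. Let $Q_1,\dots,Q_R$ be polynomials in $u$ of degree at most two that map Boolean inputs to $\{0,\dots,\rho\}$, where $\rho\ge1$. Let $\mathcal A$ be a non-empty set of addresses. For each $\alpha\in\mathcal A$, let $l(\alpha)\in[R]$, and let $\varphi_\alpha:\{0,\dots,\rho\}\to\{0,1\}$ satisfy $\varphi_\alpha(t-1)\ne\varphi_\alpha(t)$ for at most $E$ values of $t$. Then*
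$$f(\alpha,u)=\begin{cases}\varphi_\alpha(Q_{l(\alpha)}(u))&\text{if }\alpha\in\mathcal A,\\0&\text{otherwise}\end{cases}$$
*is computed by a network with at most $|\mathcal A|(E+1)$ neurons and at most $R$ norms. It satisfies (P1) with $D=E+1$, and (P2) with some $D$ that is polynomial in $n$, $E$, and $\log\rho$. If all $Q_l$ have degree at most one, the Euclidean norm suffices.*

*Proof.* For $\alpha\in\mathcal A$ put $\zeta=\exp(-Q_{l(\alpha)}(u)/\rho)\in[1/e,1]$ and
$$p_\alpha(u)=\pm\,\zeta\prod_t\left(\zeta-e^{-(t-1/2)/\rho}\right),$$
where $t$ runs over the values at which $\varphi_\alpha$ changes. With the appropriate sign, $p_\alpha(u)$ is positive if $f(\alpha,u)=1$ and negative otherwise. Every factor has absolute value between $1/(6\rho)$ and $1$. Hence, $\mu\le|p_\alpha(u)|\le1$ for $\mu=(6\rho)^{-(E+1)}$.

Let $L=\ln(4|\mathcal A|/\mu)$, let $\operatorname{dist}$ denote the Hamming distance, and define
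$$F(\alpha',u)=\sum_{\alpha\in\mathcal A}e^{-L\operatorname{dist}(\alpha',\alpha)}p_\alpha(u)-\frac\mu2 .$$
The terms with $\alpha\ne\alpha'$ contribute at most $\mu/4$ in absolute value. Thus, $F$ has the correct sign and $|F|\ge\mu/4$ on all Boolean inputs.

Expanding $p_\alpha$ in powers of $\zeta$, we write $F+\mu/2$ as a linear combination of the functions
$$\exp\left(-j\,Q_{l(\alpha)}(u)/\rho-L\operatorname{dist}(\alpha',\alpha)\right),\qquad\alpha\in\mathcal A,\ j\in[E+1]. \tag{5}$$
The absolute values of the coefficients sum to at most $|\mathcal A|2^E$. It remains to realize each function (5) by a neuron.

Write $z=(\alpha',u)$. The function $Q_l/\rho$ takes values in $[0,1]$ on Boolean inputs. In its multilinear form, the linear coefficients therefore lie in $[-1,1]$ and the quadratic ones in $[-2,2]$. The quadratic part is $z^TB_lz$ for a symmetric matrix $B_l$ with zero diagonal and entries in $[-1,1]$. Let $A_l$ be obtained from $B_l$ by setting all diagonal entries to $n$. By diagonal dominance, all eigenvalues of $A_l$ are at least 1.

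Since $z_i^2=z_i$ and the Hamming distance from $\alpha$ is an affine function, we have on Boolean inputs, with $l=l(\alpha)$,
$$\frac{Q_l(u)}\rho+\frac Lj\operatorname{dist}(\alpha',\alpha)\ =\ z^TA_lz-2v^Tz+\gamma\ =\ \|z-A_l^{-1}v\|_{A_l}^2-v^TA_l^{-1}v+\gamma$$
for some $v$ with $\|v\|_\infty\le n+L$. Evaluating at $z=0$ shows that $\gamma\ge0$. So (5) is a positive multiple of the neuron with matrix $A_l$, center $A_l^{-1}v$, and $1/\sigma^2=j$. The multiplier is at most $\exp((E+1)n(n+L)^2)$.

The scaled matrices are $jA_l$, which gives (P1). Condition (P2) follows from
$$|F|\ge\mu/4\qquad\text{and}\qquad\sum|w_j|\le|\mathcal A|\,2^E\exp\big((E+1)n(n+L)^2\big),$$
because $\log(1/\mu)$ and $L$ are polynomially bounded in $n$, $E$, and $\log\rho$. If $Q_l$ has degree at most one, then $A_l$ is a multiple of the identity matrix. □

## 5 Networks with $r$ Norms vs. Networks with $r+1$ Norms

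To separate $r+1$ norms from $r$ norms, it is not enough to select among $r+1$ inner products. A constant number of them can be packed into the digits of a single quadratic polynomial, and Lemma 4 then yields a network of polynomial size with one norm. Instead, we use $r+1$ long sequences of vectors, in which a vector is accessed by supplying its predecessors. This kind of access is known from the augmented indexing problem in communication complexity [15].

Given integers $r\ge0$ and $s\ge1$, let
$$R=r+1,\qquad\beta=15Rs,\qquad b=3R\beta,\qquad M=8b .$$
The input of the function $f_{r,s}$ consists of

- an address $(a,m)\in[R]\times[M]$, encoded by $\lceil\log(RM)\rceil$ bits,
- a vector $x\in\{0,1\}^b$,
- vectors $\nu_1,\dots,\nu_M\in\{0,1\}^b$,
- $R$ sequences $y_{a,1},\dots,y_{a,M}\in\{0,1\}^b$, one for each $a\in[R]$.

The number of variables is $n=\lceil\log(RM)\rceil+b+(R+1)Mb=\Theta(R^5s^2)$. Define
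$$d_{a,m}=\sum_{i=1}^b(x_i-\nu_{m,i})(y_{a,m,i}-\nu_{m,i}).$$
This is the number of positions in which both $x$ and $y_{a,m}$ differ from $\nu_m$. On an input with address $(a,m)$, the function $f_{r,s}$ has the value 1 if and only if
$$d_{a,1}=\dots=d_{a,m-1}=0\qquad\text{and}\qquad d_{a,m}\text{ is odd.}$$
On bit strings that encode no address, its value is 0.

**Theorem 5.** *Let $r\ge0$ and $s\ge1$, and let $n=\Theta((r+1)^5s^2)$ be the number of variables of $f_{r,s}$.*

1. *The function $f_{r,s}$ is computed by a network with at most $n$ neurons and $r+1$ norms that satisfies both (P1) and (P2) with $D$ polynomial in $n$.*
2. *Every $(r,D)$-network with $D\le2^s$ that computes $f_{r,s}$ has at least $2^s$ neurons.*

*Proof.* For the first statement, consider the quadratic polynomials
$$Q_a=\sum_{m=1}^M(b+1)^{M-m}d_{a,m},\qquad a\in[R].$$
The numbers $d_{a,m}\in\{0,\dots,b\}$ are the digits of $Q_a$ in base $b+1$. For the address $(a,m)$, the function has the value 1 exactly if $\lfloor Q_a/(b+1)^{M-m}\rfloor$ is odd and at most $b$. As a function of $Q_a$, this condition changes at most $b+1$ times. Lemma 4 with $\rho=(b+1)^M$ and $E=b+1$ provides the network. Its size is at most $RM(b+2)\le n$, since $2R\le b$.

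For the second statement, assume that $f_{r,s}$ is computed by an $(r,D)$-network of size $k<2^s$ with $D\le2^s$. As $f_{r,s}$ is not constant, $k\ge1$. We apply Lemma 3, where $u$ comprises the address and the vectors $\nu_m$, and $y$ comprises all vectors $y_{a,m}$. This gives parameters $\lambda(y)\in\mathbb R^{rb}$ and matrices $V_u$ with $K=k+1\le2^s$ columns and degree at most $\Delta=4RbkD$. The rest of the proof is in three parts. We show that the labels of Theorem 2 almost determine short pieces of $y$. We then assemble a collection of labels that determines most of $y$. Finally, we show that this collection takes too few values to do so.

*Short pieces.* A *query* is a tuple $q=(J,a,m,\pi)$, where $J\subseteq[b]$ has $\beta$ elements, $(a,m)$ is an address, and $\pi\in\{0,1\}^{[m-1]\times J}$. Let $u(q)$ be the assignment with address $(a,m)$ in which $\nu_{m',i}=\pi_{m',i}$ for $m'<m$ and $i\in J$, while all other bits of $\nu_1,\dots,\nu_M$ are 0. Let $U_q$ consist of those rows of $V_{u(q)}$ for which $x$ vanishes outside $J$. There are $N=2^\beta>K$ such rows, and we index them by $\{0,1\}^\beta$ using the order of $J$.

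Suppose that $y_{a,m',i}=\pi_{m',i}$ for all $m'<m$ and $i\in J$, that $u=u(q)$, and that $x$ vanishes outside $J$. Then $d_{a,m'}=0$ for $m'<m$: the terms with $i\in J$ vanish because $y_{a,m',i}=\nu_{m',i}$, and the others because $x_i=\nu_{m',i}=0$. Moreover,
$$d_{a,m}=\sum_{i\in J}x_iy_{a,m,i}.$$
Hence, $U_q(\lambda(y))$ represents the character of $\{0,1\}^\beta$ indexed by $y_{a,m,J}=(y_{a,m,i})_{i\in J}$. The characters are pairwise orthogonal. We apply Theorem 2 to them and to the matrices $U_q$, with $\Lambda$ the set of all $\lambda(y)$, and obtain maps $\kappa_q$.

From now on, let $y$ be uniformly distributed, and let $H$ denote Shannon entropy in bits. For given $J$, $a$, and $m$, define the random variables
$$\Pi_{J,a,m}=(y_{a,m',i})_{m'<m,\ i\in J},\qquad Z_{J,a,m}=\kappa_{(J,a,m,\Pi_{J,a,m})}(\lambda(y)).$$
Once their values are fixed, the first property in Theorem 2 leaves at most $4K^3\le2^{5s}$ possibilities for $y_{a,m,J}$. By the chain rule, and since conditioning does not increase entropy,
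$$\sum_{i\in J}H\big(y_{a,m,i}\mid y_{a,m,J\setminus\{i\}},\Pi_{J,a,m},Z_{J,a,m}\big)\ \le\ H\big(y_{a,m,J}\mid\Pi_{J,a,m},Z_{J,a,m}\big)\ \le\ 5s=\frac\beta{3R}. \tag{6}$$

*Assembling the labels.* For $i\in J$ let
$$\varepsilon(J,i)=\sum_{a=1}^R\sum_{m=1}^MH\big(y_{a,m,i}\mid y_{a,m,J\setminus\{i\}},\Pi_{J,a,m},Z_{J,a,m}\big).$$
By (6), the average of $\varepsilon(J,i)$ over all pairs $(J,i)$ with $i\in J$ is at most $M/3$. These pairs correspond bijectively to the pairs $(I,i)$ with $|I|=\beta-1$ and $i\notin I$. Thus, there is a set $I\subseteq[b]$ with $\beta-1$ elements such that
$$\sum_{i\notin I}\varepsilon(I\cup\{i\},i)\le\frac{b'M}3,\qquad\text{where }b'=b-\beta+1. \tag{7}$$

Let $Y_I$ consist of all bits $y_{a,m,i}$ with $i\in I$. For a given value of $Y_I$, consider all queries $(I\cup\{i\},a,m,\pi)$ with $i\notin I$ and
$$\pi_{m',i'}=y_{a,m',i'}\qquad\text{for all }m'<m,\ i'\in I.$$
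For fixed $i$, $a$, and $m$, only the $m-1$ bits $\pi_{m',i}$ are free. The number of these queries is therefore
$$T=b'R\sum_{m=1}^M2^{m-1}\le Rb\,2^M .$$
Let $Z$ be the tuple of their labels $\kappa_q(\lambda(y))$, listed in a fixed order.

Let $i\notin I$ and $J=I\cup\{i\}$. The variables $Y_I$ and $Z$, together with the bits $y_{a,m',i}$ for $m'<m$, determine $y_{a,m,I}$, $\Pi_{J,a,m}$, and $Z_{J,a,m}$. We apply the chain rule to the bits of $y$ outside $Y_I$, in the order of increasing $m$, and obtain from (7) that
$$H(y\mid Y_I,Z)\le\sum_{i\notin I}\varepsilon(I\cup\{i\},i)\le\frac{b'M}3 .$$
Since $H(y\mid Y_I)=RMb'$ and $b'>(1-1/(3R))\,b$, it follows that
$$H(Z\mid Y_I)\ \ge\ \Big(R-\frac13\Big)Mb'\ >\ \Big(R-\frac23\Big)Mb\ =\ \Big(r+\frac13\Big)Mb. \tag{8}$$

*Counting the labels.* For a fixed value of $Y_I$, the $T$ queries are fixed. The second property in Theorem 2, with $p=rb$, yields
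$$H(Z\mid Y_I)\ \le\ rb\log(2^8N^6\Delta T)\ \le\ rb\big(M+6\beta+8+\log(\Delta Rb)\big).$$
We have $\Delta\le4Rb\,2^{2s}$ and $Rb=3R^2\beta\le\beta^3/75$. Using $\beta\ge15s\ge15$, we get
$$6\beta+8+\log(\Delta Rb)\ \le\ 6\beta+10+2s+2\log(Rb)\ \le\ 6\beta+2s+6\log\beta\ \le\ 8\beta\ =\ \frac M{3R}.$$
Hence,
$$H(Z\mid Y_I)\le\Big(r+\frac r{3R}\Big)Mb<\Big(r+\frac13\Big)Mb,$$
which contradicts (8). □

For fixed $r$ we have $s=\Theta(\sqrt n)$, so the gap is between $n$ and $2^{\Omega(\sqrt n)}$ neurons. In particular, the classes of function families computed by $(r,D)$-networks with polynomial size and polynomial $D$ form a strictly increasing chain for $r=0,1,2,\dots$. We state separately the case in which no assumption on precision is made.

**Corollary 6.** *Every network for $f_{r,s}$ with at most $r$ different non-diagonal scaled matrices has at least $2^s$ neurons. This holds for arbitrary real matrices, centers, and output weights.*

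*Proof.* Taking the non-diagonal scaled matrices as $B_1,\dots,B_r$, we obtain (1) with all $e_{jl}\in\{0,1\}$. So Theorem 5 applies with $D=1$. □

## 6 On the Size of RBF Networks with Many Norms

Now we allow an almost linear number of norms. For integers $s\ge1$ and $1\le T\le2^s$, let $b=10s$ and
$$g_{T,s}(a,x,y_1,\dots,y_T)=x^Ty_a\bmod2,$$
where $x,y_1,\dots,y_T\in\{0,1\}^b$ and $a\in[T]$ is encoded by $\lceil\log T\rceil$ bits. Unused addresses give the value 0. Thus, $g_{T,s}$ returns a selected bit of a matrix-vector product modulo 2.

**Theorem 7.** *The function $g_{T,s}$ is computed by a network with at most $T(b+1)$ neurons and $T$ norms that satisfies (P1) and (P2) with $D$ polynomial in $T$ and $s$. If $r<T/(160s)$, then every $(r,D)$-network with $D\le2^s$ that computes $g_{T,s}$ has at least $2^s$ neurons.*

*Proof.* The upper bound is Lemma 4 with $Q_a=x^Ty_a$ and $\rho=E=b$.

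Assume that an $(r,D)$-network as in the statement has size $k<2^s$. We apply Lemma 3 with $u=a$. The matrix $V_a(\lambda(y))$ has $N=2^b$ rows and $K=k+1\le2^s$ columns, and it represents the character indexed by $y_a$. Since $r+1\le T\le2^s$, the degree bound satisfies $\Delta\le40s\,2^{3s}\le2^{9s}$.

We apply Theorem 2 to $V_1,\dots,V_T$. The tuple of their labels at $\lambda(y)$ takes at most
$$(2^8N^6\Delta T)^{rb}\le2^{(8+60s+9s+s)rb}\le2^{80srb}$$
values. Each value leaves at most $4K^3\le2^{b/2}$ possibilities for each $y_a$. As there are $2^{bT}$ choices of $y$, we get
$$2^{bT}\le2^{80srb}\cdot2^{bT/2}.$$
This means that $T\le160sr$, a contradiction. □

For this function the exponent is optimal up to a constant factor. If we regard $(a,x)$ as the address, Lemma 4 gives a Euclidean network with at most $T2^b(b+1)=2^{O(s)}$ neurons. In terms of the number of variables, Theorem 7 reads as follows.

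**Corollary 8.** *Let $r\ge1$, $n\ge2$, and $s=\lfloor\sqrt{n/(2000r)}\rfloor\ge\log n$. Then $g_{161rs,\,s}$ has at most $n$ variables and is computed by a network with at most $2n$ neurons, whereas every $(r,D)$-network with $D\le2^s$ needs at least $2^s$ neurons.*

*Proof.* For $T=161rs$ we have $T\le n\le2^s$ and $r<T/(160s)$. The number of variables is $\lceil\log T\rceil+b+Tb\le11s+1610rs^2\le n$, and $T(b+1)\le2n$. Now apply Theorem 7. □

The bound is superpolynomial for $r=o(n/\log^2n)$, and it is $2^{\Omega(n^{\epsilon/2})}$ for $r\le n^{1-\epsilon}$ with fixed $\epsilon>0$.

## 7 Conclusions

We have shown that the number of weighted norms is a computational resource of Gaussian RBF networks for which size is a poor substitute. Friedrichs and Schmitt found that a weighted norm can add power to a single neuron. In networks, the gain is exponential, and it recurs with every further norm. The hard functions are explicit, and each of them defeats all choices of the permitted number of norms at once. Theorem 2, on which the results depend, is not specific to radial basis functions. It applies to any linear classifier whose features depend polynomially on a limited number of parameters.

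Several questions remain. Our proofs do not cover networks that violate both precision conditions, that is, networks that combine many finely tuned widths with an extremely small output separation. We do not know whether the bounds extend to them. It is also open whether the gap in Theorem 5 can be raised to $2^{\Omega(n)}$.

Finally, one would like to drop the restriction on the number of norms altogether, but this meets a known obstacle. A linear threshold function is a sum of polynomially many indicator functions of hyperplanes [11], and each of these is approximated on Boolean inputs by a multiple of a narrow Gaussian with a norm of its own. A superpolynomial bound for an unlimited number of norms would therefore imply one for depth-two threshold circuits with unrestricted weights, for which only polynomial bounds are known for explicit functions (see [14]).
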